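# When Is the Histogram Enough? A Sharp Threshold for Optimal Gating Without Activation Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a gated detector with nonparalyzable dead time and $K\ge2$ bins per period, the detection histogram and the activation counts are jointly sufficient. We study sensors that keep no activation counts. Such a sensor has a clock and stores only the histogram, the dead-time timer, and one of $M$ auxiliary states. It must both gate and estimate from this memory, without knowing the readout time.

We first show that $M=K$ suffices to reach the Fisher bound of any gating design that depends continuously on the parameter, up to a factor $K/(K-1)$. The factor is one if the design is a mixture of gate masks that each close at least one bin.

We then show that this condition is sharp when all $K$ detection probabilities are unknown and regular estimators are compared by the determinant of their asymptotic covariance. Suppose the optimal design is neither free-running nor such a mixture. Then no finite $M$ attains the optimum on a set of positive measure. On compact sets of positive volume where the same $g$ bins are gated, the minimax regret is of exact order $M^{-2/g}$. The lower bound rests on a version of Krylov's occupation estimate that tolerates loss of information.

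## I. Introduction

We ask whether an adaptively gated detector needs to record how often it was active. Jorgensen and Johnson [1] developed the asymptotic theory of dead-time event detection (DED). They showed that the phasewise detection counts $S_r$ and activation counts $N_r$ are sufficient, and observed that under adaptive gating the $N_r$ can carry information that histogramming hardware discards. In [2] they constructed an adaptive rule that attains the optimal gating frequencies. This leaves open whether activation counts are needed for optimal performance or only for particular rules.

We answer this question for a sensor whose entire memory, including that of its gating controller, is the histogram and finitely many further states. Section II defines the model. Section III proves a lower bound when every bin probability is unknown. A nearly efficient sensor that must sample all bins concurrently cannot map a large set of parameters to a small set of limiting histograms. Section IV shows how to escape this bound by keeping one bin closed at a time and using its low-order digits as storage. That construction applies to general parametric models, including lidar.

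Section V combines the two results for determinant-optimal waveform estimation. There, optimal gating removes all dependence of the limiting histogram on the gated bins. The resulting threshold is not monotone: the histogram suffices when the optimal design gates nothing or gates heavily, and it fails in between.

### A. Existing approaches and their limitations

For free-running and synchronous acquisition, the activation counts can be computed from the histogram up to boundary terms. This underlies Coates's correction [3], and the free-running identity appears in [1]. Neither scheme adapts to the parameter. The adaptive schemes of [2] and [4] keep a separate pilot record or posterior. Sketches [5] and equi-depth histograms [6] replace the histogram by a smaller statistic, which is a different question from whether the histogram can support optimal gating.

### B. Related work

Leighton and Rivest [7] studied Bernoulli estimation by finite-state machines without a clock. With a clock, Braverman, Garg and Woodruff [8] proved that approximating a sum of $T$ random bits takes $\Omega(\log T)$ bits. Wu, Wang and Deng [9] bound the Fisher information held by a streaming state. Our accounting of the variance lost at each update is in the spirit of [8], [9]. Those works treat independent inputs. Here the sensor chooses its observations and already has about $K\log_2T$ bits, so we must bound the number of *states* to within a constant factor.

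For martingales, Proposition 1 below is a discrete form of Krylov's estimate [10], and the use of Legendre transforms follows Tso [11]. What we add is stability under repeated conditioning. Storing data in counters that can only increase is the idea of write-once memory codes [12], and our scheduling rule is Blackwell's [13]. The polytope of feasible gating frequencies is due to [2].

### Notation

Phase indices are taken modulo $K$, and products of vectors are componentwise. We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $\operatorname{vol}$ for Lebesgue outer measure. Positive constants $c,C$ may change between occurrences and never depend on $T$ or $M$.

## II. Model formulation

### A. Observation model

We use the model of [1], with a fixed period $K\ge2$ and a known dead time $D\ge0$. The incidences $Z_t\sim\operatorname{Ber}(p_t(\theta))$ are independent, and $p_t(\theta)\in(0,1)$ is $K$-periodic. A gate $G_t\in\{0,1\}$ is chosen causally, and $Y_t=G_tZ_t$ is observed.

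The timer starts at $D_0=0$. After a detection $D_{t+1}=D$, and otherwise $D_{t+1}=(D_t-1)_+$. Bin $t$ is *live* if $D_t=0$, and only live bins may be opened.

Let $S_r(t)$, $N_r(t)$ and $L_r(t)$ count the detections, activations and live bins of phase $r$ before time $t$. Define the matrix $B$ by $(Bx)_r=\sum_{u=1}^Dx_{r-u}$. Counting blocked bins gives
$$
L_r(t)=\#\{0\le s<t+D_t:\ s\equiv r\}-(BS(t))_r. \tag{1}
$$
Thus the live counts, unlike the activation counts, can always be computed from the histogram, the timer and the clock.

If $KN(T)/T\to\gamma$ in probability, the Fisher information rate is [1]
$$
\mathcal I(\theta;\gamma)=\frac1K\sum_{r}\gamma_r\,\frac{\nabla p_r(\theta)\nabla p_r(\theta)^\top}{p_r(\theta)(1-p_r(\theta))}.
$$
The *waveform model* is the case $\theta=p\in(0,1)^K$.

### B. Histogram sensors

**Definition 1.** A *histogram sensor with $M$ auxiliary states* has state
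$$
W_t=(S(t),D_t,Q_t),
$$
where $Q_t$ takes at most $M$ values and $Q_0$ is fixed. The gate $G_t$ is a function of $(t,W_t)$, and $Q_{t+1}$ is a function of $(t,W_t,G_t,Y_t)$. Both functions may use fresh randomness. The estimate $\hat\theta_t$ is a function of $(t,W_t)$. None of these functions depends on $\theta$ or on a readout time.

Given $W_t$, the future of the process is independent of its past.

**Definition 2.** A sensor is *regular at $\theta$ with frequencies $\gamma$ and covariance $\Sigma$* if the following hold.

1. $KN(T)/T\to\gamma$ in $P_\theta$-probability, and $\mathcal I(\theta;\gamma)\succ0$.
2. For every $h$, the law of $\sqrt T(\hat\theta_T-\theta-h/\sqrt T)$ under $P_{\theta+h/\sqrt T}$ converges to a limit that does not depend on $h$ and has finite second-moment matrix $\Sigma$.

The sensor is *efficient* at $\theta$ if that limit is $\mathcal N(0,\mathcal I(\theta;\gamma)^{-1})$.

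### C. Feasible gating frequencies

Put $a(\gamma)=\mathbf 1-B(p\gamma)$, the vector of live fractions. By [2, Theorem 3.1], the achievable frequencies form the polytope
$$
\Gamma(p)=\{\gamma:\ 0\le\gamma\le a(\gamma)\}.
$$
Our results are governed by the smaller polytope
$$
\Gamma^\circ(p)=\operatorname{conv}\{\gamma\in\Gamma(p):\ \gamma_r=0\text{ for some }r\}.
$$
Setting a coordinate of a point of $\Gamma(p)$ to zero preserves feasibility, and so gives a point of $\Gamma^\circ(p)$.

A *mask* is a set $\mathcal A$ of phases. It is *proper* if it omits at least one phase. The next lemma, largely contained in [2], is proved in Appendix A.

**Lemma 1.** *Let $p\in(0,1)^K$.*

1. *All entries of $a(\gamma)$ are positive on $\Gamma(p)$.*
2. *For $\pi\in[0,1]^K$, the equation $\gamma=\pi\,a(\gamma)$ has a unique solution $\gamma(p,\pi)$. It lies in $\Gamma(p)$ and is smooth in $(p,\pi)$.*
3. *Write $\gamma^{\mathcal A}(p)=\gamma(p,\mathbf 1_{\mathcal A})$. Then $\Gamma^\circ(p)$ is the convex hull of the $\gamma^{\mathcal A}(p)$ with $\mathcal A$ proper.*
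4. *Under any causal rule, the following holds almost surely. Consider intervals of length $n$ ending at times $t\to\infty$, with $n/(\sqrt t\log t)\to\infty$. If the increments over these intervals satisfy $\Delta N=\pi\,\Delta L+o(n)$, then $K\Delta N/n\to\gamma(p,\pi)$.*

### D. Remarks on the modeling assumptions

We count only the memory that persists from one bin to the next. The clock and the computation within a bin are free, which strengthens the lower bounds. The constructions are asymptotic existence results with large constants, and we do not propose them as hardware designs.

## III. Lower bounds for histogram sensors

### A. An occupation inequality with information loss

The score of the full data is a martingale. The score of the sensor's state is not, because each update replaces it by a conditional expectation. The next result says that the score of the state must still spread out, unless these replacements lose much variance.

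**Proposition 1.** *Let $W_0,\dots,W_J$ be finite-valued random variables. Let $\zeta_j\in\mathbb R^K$ satisfy $\|\zeta_j\|\le b$ and $\mathbb E[\zeta_j\mid W_j]=0$. Define*
$$
m_0=0,\qquad m_{j+1}=\mathbb E[m_j+\zeta_j\mid W_{j+1}],\qquad
\mathcal L=\sum_{j<J}\mathbb E\|m_j+\zeta_j-m_{j+1}\|^2 .
$$
*Let $\mathcal W_j$ be a set of values of $W_j$ on which $\mathbb E[\zeta_j\zeta_j^\top\mid W_j]\succeq v\,\mathrm{Id}$, where $v>0$. Then*
$$
\sum_{j<J}P(W_j\in\mathcal W_j)\le C\,J^{\frac K{2K+2}}\Big(\sum_{j<J}|\mathcal W_j|\Big)^{\frac1{K+1}}+C\mathcal L, \tag{2}
$$
*where $C$ depends only on $K$, $b$ and $v$.*

The covariance may be degenerate outside the sets $\mathcal W_j$, which is what permits arbitrary gating. The absence of logarithmic factors in (2) is what permits conclusions about a fixed $M$.

### B. A volume bound

The limiting histogram of a sensor with frequencies $\gamma$ is $\lim KS(T)/T=p\gamma$.

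**Theorem 1.** *Consider the waveform model, a compact set $\Theta\subset(0,1)^K$, and $\eta>0$. There are constants $c,C$, depending only on $K,D,\Theta,\eta$, with the following property.*

*Take a histogram sensor with $M$ auxiliary states and a compact set $\mathcal Z\subset\mathbb R^K$. Let $E$ be the set of $p\in\Theta$ at which the sensor is regular, with frequencies and covariance satisfying*
$$
\operatorname{dist}(\gamma,\Gamma^\circ(p))\ge\eta,\qquad
\operatorname{tr}\big(\mathcal I(p;\gamma)-\Sigma^{-1}\big)\le c,\qquad p\gamma\in\mathcal Z .
$$
*Then $\operatorname{vol}(E)\le CM\operatorname{vol}(\mathcal Z)$.*

No continuity of the gating rule or the estimator is assumed. In particular, the bound covers sensors that encode information in the individual digits of their counts. Proofs of this and all subsequent results are in Appendix B.

## IV. Efficient histogram sensors

When the desired frequencies lie in $\Gamma^\circ$, such encodings do succeed.

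**Theorem 2.** *Let $\Theta\subset\mathbb R^d$ be compact, and let $p:\Theta\to(0,1)^K$ be continuous and injective. Let $\gamma^\dagger(\theta)\in\Gamma^\circ(p(\theta))$ for every $\theta\in\Theta$. There are a deterministic histogram sensor with $K$ auxiliary states and a function $\tilde N(T)$ of $(T,W_T)$ such that, at every continuity point $\theta$ of $\gamma^\dagger$, almost surely*
$$
KN(T)/T\to\gamma^\dagger(\theta),\qquad \tilde N(T)-N(T)=O(T^{1/4}). \tag{3}
$$

The sensor switches each phase on or off only when a count reaches a perfect power. A short label then determines the activation counts from (1). The label is stored in the low-order binary digits of a closed bin, and the auxiliary state points to that bin.

To pass from (3) to efficiency, we use the conditions of [1, Assumption 1].

**Assumption 1.** The point $\theta$ is interior to $\Theta$, the map $p$ is $C^3$ near $\Theta$, and $\mathcal I(\theta;\gamma)\succ0$. No other point of $\Theta$ has the same values $p_r$ on all phases with $\gamma_r>0$.

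**Corollary 1.** *Let $\Theta$ and $p$ be as in Theorem 2, and let $\gamma(\theta)\in\Gamma(p(\theta))$ be any design. There is a histogram sensor with $K$ auxiliary states that is regular with covariance*
$$
\frac K{K-1}\,\mathcal I(\theta;\gamma(\theta))^{-1}
$$
*at every continuity point of $\gamma$ where Assumption 1 holds. If $\gamma(\theta)\in\Gamma^\circ(p(\theta))$ for all $\theta$, the factor $K/(K-1)$ can be removed.*

For $K=1000$, as in the lidar simulations of [1], ten auxiliary bits therefore replace all the activation counters at an asymptotic cost of about $0.1\%$ in variance.

## V. Application to waveform estimation

### A. Optimal gating erases the gated bins

In the waveform model we compare sensors by $\det\Sigma$, a comparison that does not depend on the parametrization. The optimal design $\gamma^*(p)$ maximizes $\det\mathcal I(p;\gamma)$, or equivalently $\sum_r\log\gamma_r$, over $\Gamma(p)$. It is unique and positive by strict concavity, and it is continuous by Berge's maximum theorem. The *regret* of a sensor that is regular at $p$ is
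$$
\rho(p)=\log\det\Sigma-\log\det\mathcal I(p;\gamma^*(p))^{-1}\ \ge 0 .
$$
Where the sensor is not regular, we set $\rho(p)=\infty$.

Call phase $r$ *gated* at $p$ if $\gamma_r^*<a_r(\gamma^*)$. Call the waveform $p$

- *ungated* if it has no gated phase;
- *heavily gated* if $\gamma^*(p)\in\Gamma^\circ(p)$;
- *lightly gated* otherwise.

The lightly gated waveforms form an open set.

**Proposition 2.** *Two waveforms with the same gated phases, and the same entries on the remaining phases, have the same optimal histogram $p\gamma^*(p)$.*

*Let $\mathcal Z_g$ be the set of optimal histograms of waveforms with at least $g$ gated phases. For $0<\delta\le1$, its $\delta$-neighborhood has volume at most $C\delta^g$.*

### B. The threshold

For a compact set $\Theta\subset(0,1)^K$, let $\rho_M(\Theta)$ be the infimum of $\operatorname{ess\,sup}_\Theta\rho$ over all histogram sensors with $M$ auxiliary states.

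**Theorem 3.** *Consider the waveform model and a compact set $\Theta\subset(0,1)^K$.*

1. *If every point of $\Theta$ is ungated, a sensor with $M=1$ has zero regret on $\Theta$.*
2. *If every point is heavily gated, a sensor with $M=K$ has zero regret on $\Theta$.*
3. *If every point is lightly gated with at least $g\ge1$ gated phases, every sensor with $M$ auxiliary states satisfies*
$$
\operatorname{vol}\{p\in\Theta:\rho(p)\le\varepsilon\}\le CM\varepsilon^{g/2}\qquad(\varepsilon>0). \tag{4}
$$
*Consequently, every histogram sensor has positive regret at almost every lightly gated waveform.*
4. *If in addition $\operatorname{vol}(\Theta)>0$ and exactly the same $g$ phases are gated throughout $\Theta$, then*
$$
cM^{-2/g}\le\rho_M(\Theta)\le CM^{-2/g}\qquad(M\ge1).
$$

*The constants depend only on $K$, $D$ and $\Theta$.*

### C. An explicit example

Let $D=mK$ for an integer $m\ge1$. All live fractions then equal $a=1-m\sum_rp_r\gamma_r$, and
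$$
\gamma(p,\pi)=\frac{\pi}{1+m\sum_r\pi_rp_r}.
$$
The objective is concave in $\log\pi$. Its optimality conditions give
$$
\pi_r^*=\min(1,\tau/p_r),\qquad\text{where}\quad\sum_r(\tau-p_r)_+=1/m .
$$
The optimal histogram is thus proportional to the waveform clipped at level $\tau$.

Here $\gamma(p,\pi)\in\Gamma^\circ(p)$ if and only if $\sum_r\pi_r\le K-1$. For necessity, the affine inequality $\sum_r\gamma_r\le(K-1)a$ holds at every proper mask. For sufficiency, such a $\pi$ is a convex combination of indicators of proper masks, and the displayed map sends convex combinations to convex combinations.

Hence $p$ is lightly gated exactly when
$$
0<\sum_r(1-\tau/p_r)_+<1 .
$$
In words, the optimal rule closes some bins, but on average fewer than one per live period.

Take $K=3$ and $D=30$. At $p=(0.1,0.3,0.3)$ we have $\tau=0.2$ and the sum is $2/3$. On a small ball about this point, the minimax regret is of order $1/M$. At $p=(0.1,0.5,0.5)$ the optimal histogram is the same, but the sum is $6/5$. Near this point, three auxiliary states give zero regret.

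## VI. Conclusion

For smooth identifiable models and continuous designs, a pointer of $\lceil\log_2K\rceil$ bits replaces the activation counts at a cost of at most $K/(K-1)$ in asymptotic variance. For determinant-optimal waveform estimation with nontrivial gating, membership of the optimal design in $\Gamma^\circ$ decides, up to null sets, whether the cost can be zero.

The lower bounds use the fact that the parameter has dimension $K$. We have not determined whether the factor $K/(K-1)$ can always be removed in lower-dimensional models.

## Appendix A. Feasible gating frequencies

**Proof of Lemma 1.** We first allow $p\in[0,1)^K$. On $\Gamma(p)$,
$$
a_r\ge a_{r-1}-p_{r-1}\gamma_{r-1}\ge(1-p_{r-1})a_{r-1}\ge0 .
$$
If one $a_r$ vanished, all would vanish. Then $\gamma=0$ and $a=\mathbf 1$, a contradiction. This proves part 1.

It follows that at most one of the constraints $\gamma_r\ge0$ and $\gamma_r\le a_r$ is tight for each $r$. At a vertex of $\Gamma(p)$, exactly one is therefore tight for each $r$, and these $K$ constraints are linearly independent.

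Under free-running acquisition, (1) shows that any limit point of $K\mathbb EN(t)/t$ satisfies $\gamma=a(\gamma)$. This face of $\Gamma(p)$ is thus nonempty and contains a vertex. Hence $\mathrm{Id}+B\operatorname{diag}(p)$ is invertible. Applying this with $\pi p$ in place of $p$, and using $\det(\mathrm{Id}+XY)=\det(\mathrm{Id}+YX)$, shows that
$$
\mathrm{Id}+\operatorname{diag}(\pi)B\operatorname{diag}(p)
$$
is invertible. This gives existence, uniqueness and smoothness in part 2.

Azuma's inequality and the Borel–Cantelli lemma give
$$
S(t)-pN(t)=O(\sqrt t\log t)\quad\text{almost surely}. \tag{5}
$$
Under the hypothesis of part 4, equations (1) and (5) yield $\Delta N+\pi B(p\,\Delta N)=n\pi/K+o(n)$. Inverting proves part 4.

Consider the *rounding rule*, which opens the $k$-th live bin of phase $r$ exactly when $\lfloor\pi_rk\rfloor>\lfloor\pi_r(k-1)\rfloor$. It has $N=\pi L+O(1)$, so its frequencies are $\gamma(p,\pi)$. Since $0\le N\le L$, this point lies in $\Gamma(p)$, which completes part 2.

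Finally, each vertex equals $\gamma^{\mathcal A}(p)$, where $\mathcal A$ is its support. A point with $\gamma_r=0$ is a mixture of vertices whose supports omit $r$. Conversely, $\gamma^{\mathcal A}_r=0$ for $r\notin\mathcal A$. This proves part 3. ∎

## Appendix B. Proofs of main results

### Proof of Proposition 1

On $\mathcal W_j$, every unit vector $e$ satisfies
$$
\mathbb E[(e\cdot\zeta_j)_+\mid W_j]=\tfrac12\mathbb E\big[|e\cdot\zeta_j|\ \big|\ W_j\big]\ge v/(2b).
$$
After multiplying all $\zeta_j$ by $6b/v$, we may assume that
$$
\mathbb E[(e\cdot\zeta_j-2)_+\mid W_j]\ge1\quad\text{on }\mathcal W_j. \tag{6}
$$
Let $w=\sum_j|\mathcal W_j|$. The claim is trivial if $w=0$ or $w\ge J^{1+K/2}$. Otherwise put $\lambda=(J^{1+K/2}/w)^{1/(K+1)}>1$.

*Test functions.* We construct functions $\psi_J\le\psi_{J-1}\le\dots\le\psi_0$ on $\mathbb R^K$ such that each $\psi_j(\xi)-\|\xi\|^2/2$ is convex. Their Legendre transforms
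$$
\varphi_j(x)=\sup_\xi\big(x\cdot\xi-\psi_j(\xi)\big)
$$
are then convex with $1$-Lipschitz gradients [14, Proposition 12.60], and $\varphi_j\le\varphi_{j+1}$.

Start with $\psi_J(\xi)=\lambda\|\xi\|^2/2$. Given $\psi=\psi_{j+1}$ and $\varphi=\varphi_{j+1}$, define for $x\in\mathbb R^K$
$$
\xi_x=\nabla\varphi(x),\qquad f_x(y)=\varphi(x+y)-\varphi(x)-\xi_x\cdot y\ \ge0,
$$
$$
P_x(\xi)=\psi(\xi_x)+x\cdot(\xi-\xi_x)+\tfrac12\|\xi-\xi_x\|^2 .
$$
Call $x$ *flat* if $f_x(y)\le1$ whenever $\|y\|\le2$. Let $\psi_j$ be the maximum of $\psi$ and the functions $P_x+1$, where $x$ ranges over the flat values taken by $m_j$ on $\mathcal W_j$. Taking maxima preserves the required convexity.

*Cost of one step.* Since $x\in\partial\psi(\xi_x)$, the function $\psi-P_x$ is convex and nonnegative, and it vanishes at $\xi_x$. Recall that $\psi(\xi_x)=x\cdot\xi_x-\varphi(x)$. If $x$ is flat and $\|y\|=2$, then
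$$
\psi(\xi_x+y)\ge(\xi_x+y)\cdot(x+y)-\varphi(x+y)\ge\psi(\xi_x)+x\cdot y+3=P_x(\xi_x+y)+1 .
$$
By convexity, $(P_x+1-\psi)_+$ vanishes outside the ball of radius $2$ about $\xi_x$. It is at most $1$ inside that ball. Summing over all steps,
$$
\int(\psi_0-\psi_J)\,d\xi\le Cw .
$$
Let $H=\min\psi_0=-\varphi_0(0)\ge0$. The integral is at least
$$
\int\big(H-\lambda\|\xi\|^2/2\big)_+\,d\xi=cH^{1+K/2}\lambda^{-K/2}.
$$
Since $w\lambda^{K/2}=(J/\lambda)^{1+K/2}$, we obtain $H\le CJ/\lambda$.

*Gain in one step.* We claim that
$$
\mathbb E[\varphi_{j+1}(m_j+\zeta_j)\mid W_j]\ge\varphi_j(m_j)+\tfrac12\mathbf 1_{\{W_j\in\mathcal W_j\}}. \tag{7}
$$
Write $x=m_j$. The left side equals $\varphi(x)+\mathbb E[f_x(\zeta_j)\mid W_j]$, which proves (7) outside $\mathcal W_j$. On $\mathcal W_j$ there are two cases.

- If $x$ is flat, then $\varphi_j(x)\le\sup_\xi(x\cdot\xi-P_x(\xi)-1)=\varphi(x)-1$.
- Otherwise choose $y_0$ with $\|y_0\|\le2$ and $f_x(y_0)>1$. Convexity gives $\nabla f_x(y_0)\cdot y_0>1$, so this gradient has norm greater than $1/2$. If $e$ is its direction, the tangent plane at $y_0$ gives $f_x(y)\ge\frac12(e\cdot y-2)_+$. Now apply (6).

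*Summation.* The Lipschitz gradient and the definition of $m_{j+1}$ give
$$
\mathbb E\varphi_{j+1}(m_j+\zeta_j)\le\mathbb E\varphi_{j+1}(m_{j+1})+\tfrac12\mathbb E\|m_j+\zeta_j-m_{j+1}\|^2 .
$$
Combining this with (7) and telescoping,
$$
\tfrac12\sum_jP(W_j\in\mathcal W_j)\le\frac{\mathbb E\|m_J\|^2}{2\lambda}+H+\frac{\mathcal L}2 .
$$
By orthogonality,
$$
\mathbb E\|m_J\|^2=\sum_j\mathbb E\|\zeta_j\|^2-\mathcal L\le CJ. \tag{8}
$$
Finally, $J/\lambda=J^{K/(2K+2)}w^{1/(K+1)}$, which proves (2). ∎

### Proof of Theorem 1

The score in the waveform model is the martingale
$$
U_t=\Big(\frac{S_r(t)-p_rN_r(t)}{p_r(1-p_r)}\Big)_r ,
$$
which has bounded increments.

**Lemma 2.** *Suppose a sensor is regular at $p$, and write $\mathcal I=\mathcal I(p;\gamma)$. Then $\Sigma$ is invertible, $\Sigma^{-1}\preceq\mathcal I$, and*
$$
\limsup_{T\to\infty}\frac1T\,\mathbb E\big\|U_T-\mathbb E[U_T\mid W_T]\big\|^2\le\operatorname{tr}(\mathcal I-\Sigma^{-1}).
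$$

*Proof.* We use [1, Proposition 2], whose proof needs convergence of the frequencies only at $p$. It states that $U_T/\sqrt T\Rightarrow\mathcal N(0,\mathcal I)$, and that the log-likelihood ratio of $p+h/\sqrt T$ to $p$ is
$$
h\cdot U_T/\sqrt T-\tfrac12h^\top\mathcal Ih+o_P(1).
$$
Let $(X,U)$ be a subsequential limit in law of $(\sqrt T(\hat\theta_T-p),\,U_T/\sqrt T)$. Le Cam's third lemma [15, Theorem 6.6] and regularity give
$$
\mathbb E\big[Xe^{h\cdot U-h^\top\mathcal Ih/2}\big]=\mathbb EX+h .
$$
Differentiating at $h=0$ gives $\mathbb E[XU^\top]=\mathrm{Id}$. Hence $\Sigma$ is invertible, and $U-\Sigma^{-1}X$ has second-moment matrix $\mathcal I-\Sigma^{-1}\succeq0$.

The conditional expectation predicts $U_T/\sqrt T$ at least as well as the projection of $\Sigma^{-1}\sqrt T(\hat\theta_T-p)$ onto a fixed ball. The variables $\|U_T\|^2/T$ are uniformly integrable. Let $T\to\infty$ along the subsequence, and then let the radius of the ball tend to infinity. ∎

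Fix $p\in E$. Divide time into blocks $[jn,(j+1)n)$, where $n$ is a multiple of $K$ chosen below. Let $T=Jn$ with $J$ even.

*Step 1: many blocks sample every phase.* Put
$$
x_j=\frac Kn\,\mathbb E[N((j+1)n)-N(jn)\mid W_{jn}]\in[0,1]^K .
$$
Sum the inequality $G_t+\sum_{u=1}^DY_{t-u}\le1$ over the bins of one phase in the block, and take conditional expectations. This gives $x_j/(1+C/n)\in\Gamma(p)$.

Call the block *covering* if $\min_rx_{j,r}\ge\eta/4$. For a block that is not covering, setting the smallest coordinate to zero shows that
$$
\operatorname{dist}(x_j,\Gamma^\circ(p))\le\eta/4+C/n\le\eta/2 ,
$$
once $n$ is fixed large enough. For every block this distance is at most $\sqrt K$.

The average of $\mathbb Ex_j$ over $J/2\le j<J$ tends to $\gamma$. Distance to a convex set is a convex function, so
$$
\liminf_{J\to\infty}\ \frac2J\sum_{J/2\le j<J}P(\text{block }j\text{ is covering})\ge\frac{\eta}{2\sqrt K}. \tag{9}
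$$

*Step 2: each parameter needs many states.* The distance hypothesis implies $\gamma_r\ge\eta$ for all $r$, so $\mathcal I\succeq(4\eta/K)\,\mathrm{Id}$. If $c\le2\eta/K$, then $\Sigma\preceq(K/(2\eta))\,\mathrm{Id}$. We may therefore fix $R=R(K,\eta)$ such that
$$
\limsup_{t\to\infty}P\big(\|\hat\theta_t-p\|>R/\sqrt t\big)\le\eta/(4\sqrt K).
$$
Fix $\delta>0$, and let $\mathcal Z^\delta$ be the $\delta$-neighborhood of $\mathcal Z$. For $J/2\le j<J$ and $t=jn$, let $\mathcal V_j(p)$ be the set of states at time $t$ with
$$
\|\hat\theta_t-p\|\le R/\sqrt t\qquad\text{and}\qquad KS(t)/t\in\mathcal Z^\delta .
$$
Let $\mathcal W_j$ consist of the reachable states in $\mathcal V_j(p)$ at which block $j$ is covering. Set $\mathcal W_j=\emptyset$ for $j<J/2$. Since $KS(t)/t\to p\gamma\in\mathcal Z$ in probability, (9) gives
$$
\sum_jP(W_{jn}\in\mathcal W_j)\ge\big(\eta/(8\sqrt K)-o(1)\big)J .
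$$
Apply Proposition 1 to the states $W_{jn}$ and the increments $\zeta_j=U_{(j+1)n}-U_{jn}$. On a covering block, the conditional covariance of $\zeta_j$ is diagonal with entries at least $n\eta/K$.

The Markov property gives $m_j=\mathbb E[U_{jn}\mid W_{jn}]$ by induction. By (8) and Lemma 2,
$$
\mathcal L=\mathbb E\|U_T-m_J\|^2\le(c+o(1))\,nJ .
$$
Choose $c$ so small that the term $C\mathcal L$ in (2) is eventually at most $\eta J/(16\sqrt K)$. Then
$$
\liminf_{J\to\infty}\ J^{-1-K/2}\sum_{J/2\le j<J}|\mathcal V_j(p)|\ge c_1\qquad(p\in E), \tag{10}
$$
where $c_1>0$ depends only on $K,D,\Theta,\eta$.

*Step 3: counting.* For large $t$, at most $M(D+1)(t/K)^K\operatorname{vol}(\mathcal Z^{2\delta})$ states satisfy $KS(t)/t\in\mathcal Z^\delta$. Each of them belongs to $\mathcal V_j(p)$ for a set of $p$ of volume at most $Ct^{-K/2}$. Hence
$$
\int_\Theta\ \sum_{J/2\le j<J}|\mathcal V_j(p)|\,dp\le CMJ^{1+K/2}\operatorname{vol}(\mathcal Z^{2\delta}).
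$$
Fatou's lemma and (10) give $\operatorname{vol}(E)\le CM\operatorname{vol}(\mathcal Z^{2\delta})$. Let $\delta\to0$. ∎

### Proof of Theorem 2

Put $q=24K$ and $t_s=s^{2q}$. We call $[t_s,t_{s+1})$ the $s$-th *stretch*.

*Runs and labels.* The live bins of each phase are divided into consecutive *runs*, each declared open or closed. The $k$-th run of either type contains $k^q-(k-1)^q$ live bins. A *label* records:

- a stretch index $s$;
- a proper mask $\mathcal A$, called the goal;
- for each phase $r$, the numbers $i_r,j_r$ of completed open and closed runs, and the type of the current run.

Initially all integers are zero, $\mathcal A=\emptyset$, and all runs are closed.

Encode the goal and the types by $2K$ bits, with $0$ for closed. Encode an integer $i\ge0$ by $k=\lfloor\log_2(i+1)\rfloor$ ones, a zero, and the last $k$ bits of $i+1$. Concatenation gives a prefix-free code for labels.

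An integer *carries* a label if its binary digits, read from the least significant end and padded with zeros, begin with that label's codeword. Zero carries the initial label. If the codeword has length $l$, then one of any $2^l$ consecutive integers carries the label.

The auxiliary state is a phase $h$, and the current label is the one carried by $S_h$.

*Updating a label.* The stretch is *due* if $t\ge t_{s+1}$. An open run of phase $r$ is due if $L_r\ge(i_r+1)^q+j_r^q$, and a closed run is due if $L_r\ge i_r^q+(j_r+1)^q$. By (1), the sensor can test these conditions.

The *target label* is the current label if nothing is due. Otherwise it is obtained by processing the first due item, in a fixed order, as follows.

- For a run of phase $r$, increase $i_r$ or $j_r$ according to its type. Declare the next run open if $r\in\mathcal A$ and some other phase is closed. Declare it closed otherwise.
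- For the stretch, increase $s$ and choose a new goal. If the new index is a square $k^2$, take $\mathcal A=\{k\bmod K\}$. Otherwise use the following rule.

With the new value of $s$, put
$$
\tilde p_r=\Big(\frac{\lfloor S_r^{1/q}\rfloor}{\max(i_r,1)}\Big)^q,\qquad \tilde y_r=\frac{Ki_r^q}{t_s}.
$$
Let $\vartheta\in\Theta$ minimize $\|p(\vartheta)-\tilde p\|$. Choose a proper mask $\mathcal A$ with
$$
\big(\tilde y-\gamma^\dagger(\vartheta)\big)\cdot\big(\gamma^{\mathcal A}(p(\vartheta))-\gamma^\dagger(\vartheta)\big)\le0 . \tag{11}
$$
Such a mask exists by Lemma 1(3). Ties are broken in a fixed way. Every label produced by these updates has at least one closed phase.

*The gating rule.* If nothing is due and phase $h$ is closed, the sensor *samples*: it opens a live bin exactly when the current run of its phase is open.

Otherwise it *writes*. If $S_{h+1}$ carries the target label, it keeps the gate shut and replaces $h$ by $h+1$. If not, it opens only live bins of phase $h+1$.

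Phase $h$ is never opened, so the current label is never corrupted. The rule depends only on $(t,W_t)$.

*Step 1: writing takes little time.* Each change of label increases $s$, some $i_r$, or some $j_r$. These integers are at most $t^{1/q}$, so there are $O(t^{1/q})$ changes before time $t$. Between changes the pointer moves at most $K$ times.

The target depends only on the label, the set of due items, and the integers $\lfloor S_r^{1/q}\rfloor$. It therefore also changes $O(t^{1/q})$ times.

A label contains $2K+1$ integers, so its codeword length $l$ satisfies $2^l=O(t^{(4K+2)/q})$. With the pointer and the target fixed, at most $2^l$ detections are needed to write the target. The total number of detections made while writing is thus $O(t^{(4K+3)/q})=O(t^{1/4})$.

Each activation succeeds with conditional probability at least $\min_rp_r>0$. By the martingale strong law, the number of activations made while writing is $O(t^{1/4})$ almost surely. Any $D+K$ consecutive writing bins contain an activation or a pointer move. Hence the total writing time satisfies
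$$
\omega(t)=O(t^{1/4})\quad\text{almost surely}.
$$

*Step 2: recovering the activation counts.* Define $\tilde N_r=L_r-j_r^q$ if the current run of phase $r$ is open, and $\tilde N_r=i_r^q$ if it is closed.

A live bin that occurs while the sensor samples belongs to the run that is current at that time. It is counted by $N_r$ exactly when that run is open, and the same is true of $\tilde N_r$. Thus $|\tilde N_r-N_r|\le\omega(t)$, which is the second claim in (3). The same reasoning gives
$$
i_r^q-\omega(t)\le N_r(t)\le(i_r+1)^q+\omega(t). \tag{12}
$$

*Step 3: each stretch realizes its goal.* A bin is live whenever the preceding $D$ incidences vanish. For well-separated bins these events are independent, with probabilities bounded below. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for all large $t$, each $L_r$ increases by at least $cn$ on every subinterval of $[0,2t]$ of length $n\ge\sqrt t$.

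A run in progress near time $t$ contains $O(t^{1-1/q})$ live bins. It therefore ends and is processed within time $O(t^{1-1/q})$.

After a new goal $\mathcal A_s$ is stored, one such delay closes every phase outside $\mathcal A_s$. Because $\mathcal A_s$ is proper, a second delay opens every phase in $\mathcal A_s$. The stretch has length of order $t_s^{1-1/(2q)}$, which dominates both delays and $\omega$. Lemma 1(4) now gives
$$
\frac{K\,(N(t_{s+1})-N(t_s))}{t_{s+1}-t_s}=\gamma^{\mathcal A_s}(p(\theta))+o(1). \tag{13}
$$

*Step 4: the frequencies converge.* The stretches with square index give $N_r(t)\ge ct^{1-1/(2q)}$ for every $r$ and all large $t$. By (5) and (12), $\tilde p\to p(\theta)$. Compactness and injectivity then give $\vartheta\to\theta$.

Let $y_s=KN(t_s)/t_s$. By (12), $\tilde y-y_s\to0$. Continuity of $\gamma^\dagger$ at $\theta$ and (11) give, for nonsquare $s$,
$$
\big(y_s-\gamma^\dagger(\theta)\big)\cdot\big(\gamma^{\mathcal A_s}(p(\theta))-\gamma^\dagger(\theta)\big)\le o(1).
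$$
Put $u_s=\|y_s-\gamma^\dagger(\theta)\|^2$ and $\beta_s=1-t_s/t_{s+1}\sim2q/s$. By (13),
$$
u_{s+1}\le(1-\beta_s)u_s+o(\beta_s)+C\beta_s\mathbf 1_{\{s\text{ is a square}\}} .
$$
The last terms are summable and $\sum_s\beta_s=\infty$, so $u_s\to0$. Since $t_{s+1}/t_s\to1$, the first claim in (3) follows. ∎

### Proof of Corollary 1

The vector $(1-1/K)\gamma$ is the average of the $K$ vectors obtained by setting one coordinate of $\gamma$ to zero. It therefore lies in $\Gamma^\circ$. Apply Theorem 2 with $\gamma^\dagger=(1-1/K)\gamma$, or with $\gamma^\dagger=\gamma$ for the last assertion. Let $\hat\theta_T$ maximize
$$
\sum_r\big[S_r\log p_r(\theta')+(\tilde N_r-S_r)\log(1-p_r(\theta'))\big]
$$
over $\theta'\in\Theta$.

By (3), this function and its gradient differ from the true log-likelihood, up to a constant, and its gradient by $o_P(\sqrt T)$, uniformly on $\Theta$. Thus $\hat\theta_T$ maximizes the true log-likelihood up to $o_P(T)$, and the consistency argument in the proof of [1, Theorem 3] applies.

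The estimator then solves the true score equation up to $o_P(\sqrt T)$. Writing $U_T$ for the true score at $\theta$, the Taylor expansion in that proof gives
$$
\sqrt T(\hat\theta_T-\theta)=\mathcal I(\theta;\gamma^\dagger(\theta))^{-1}U_T/\sqrt T+o_P(1). \tag{14}
$$
Local asymptotic normality and Le Cam's third lemma turn (14) into regularity and efficiency. The covariance formula follows because $\mathcal I$ is linear in the frequencies. ∎

### Proof of Proposition 2

The vector $\mu=p\gamma^*(p)$ maximizes $\sum_r\log\mu_r$ subject to
$$
\mu_r/p_r+(B\mu)_r\le1\qquad\text{for all }r .
$$
The entry $p_r$ appears only in the $r$-th constraint, and that constraint is slack exactly when $r$ is gated. By strict concavity, $\mu$ remains the unique maximizer when the slack constraints are deleted. This proves the first claim.

The map $p\mapsto p\gamma^*(p)$ is semialgebraic, since it maximizes a polynomial, $\prod_r\mu_r$, over a semialgebraic family of sets. On the waveforms with a given gated set $\mathcal G$, it factors through $K-|\mathcal G|$ coordinates. Hence $\mathcal Z_g$ is a bounded semialgebraic set of dimension at most $K-g$. It lies in a real algebraic set of the same dimension [16, Section 2.8].

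By Wongkew's theorem [17], the $\delta$-neighborhood of a real algebraic set of codimension at least $g$ has volume $O(\delta^g)$ within a fixed ball. ∎

### Proof of Theorem 3

In the waveform model, suppose the frequencies converge to a positive vector and $\tilde N-N=o_P(\sqrt T)$. Then the ratios $\hat\theta_{T,r}=S_r/\max(\tilde N_r,1)$ satisfy (14), so they are efficient.

*Parts 1 and 2.* For part 1, use free-running acquisition with $\tilde N=L$. For part 2, use Theorem 2 with $\gamma^\dagger=\gamma^*$.

*Part 3.* At a regular point,
$$
\rho(p)=\sum_r\log\frac{\gamma_r^*}{\gamma_r}+\log\det\big(\mathcal I(p;\gamma)\,\Sigma\big).
$$
The first term is nonnegative by optimality, and the second by Lemma 2. Suppose $\rho(p)\le\varepsilon$. The function $\sum_r\log\gamma_r$ is $1$-strongly concave on $(0,1]^K$, so
$$
\|\gamma-\gamma^*\|\le\sqrt{2\varepsilon}.
$$
The eigenvalues of $\mathcal I^{-1/2}\Sigma^{-1}\mathcal I^{-1/2}$ lie in $[e^{-\varepsilon},1]$, so $\operatorname{tr}(\mathcal I-\Sigma^{-1})\le C\varepsilon$.

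By Lemma 1 and compactness,
$$
2\eta:=\min_{p\in\Theta}\operatorname{dist}(\gamma^*(p),\Gamma^\circ(p))>0 .
$$
For $\varepsilon$ below a fixed constant, apply Theorem 1 with $\mathcal Z$ equal to the closed $\sqrt{2\varepsilon}$-neighborhood of $\mathcal Z_g$. Proposition 2 then gives (4). For larger $\varepsilon$, enlarge $C$.

For the almost-everywhere statement, take $g=1$, let $\varepsilon\to0$, and exhaust the lightly gated set by compact subsets.

*Part 4.* The lower bound follows from (4).

For the upper bound, put $\pi^*(p)=\gamma^*/a(\gamma^*)$. This vector is continuous and positive, and it equals $1$ outside the $g$ gated coordinates. The smooth function $\pi\mapsto\sum_r\log\gamma_r(p,\pi)$ is maximized at $\pi^*(p)$. Its partial derivatives in the gated coordinates vanish there, because those coordinates lie in $(0,1)$. Hence, for $p,p'\in\Theta$,
$$
\sum_r\log\frac{\gamma^*_r(p)}{\gamma_r(p,\pi^*(p'))}\le C\,\|\pi^*(p')-\pi^*(p)\|^2. \tag{15}
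$$

Partition $[0,1]^g$ by a grid into at most $M$ boxes of diameter at most $CM^{-1/g}$. Only countably many level sets of a function can have positive volume. We may therefore place the interior grid planes so that, for almost every $p\in\Theta$, the gated coordinates of $\pi^*(p)$ lie on none of them.

In each box that meets the range of $\pi^*$, choose a representative from that range. The auxiliary state stores one representative $\pi$. The sensor applies the rounding rule of Appendix A, which it can compute from (1), and it sets $\tilde N=\pi L$.

At time $2^iK$, for each large $i$, the sensor interrupts this rule for a test. It treats the phases in turn, using prescribed trial times more than $D$ bins apart after an initial wait of $D$ bins. For phase $r$:

1. In each of the first $i^2$ trials, it opens only if $S_r\not\equiv0\pmod{i+1}$.
2. In each of the next $i$ trials, it opens unconditionally.

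The first stage ends with $S_r\equiv0\pmod{i+1}$, except with a probability that is summable in $i$. By Hoeffding's inequality, the estimates $(S_r\bmod(i+1))/i$ therefore converge to $p_r$ almost surely. The test uses no auxiliary memory. At its end, the sensor takes a point $p'\in\Theta$ nearest to these estimates and stores the representative of the box containing $\pi^*(p')$.

For almost every $p$, the stored value is almost surely eventually the representative $\pi$ of the box containing $\pi^*(p)$. The tests occupy $O(\log^3T)$ bins, so $N-\tilde N=O(\log^3T)$ almost surely. By Lemma 1(4), the frequencies converge to $\gamma(p,\pi)$, and the ratio estimator is efficient. By (15), the regret is at most $CM^{-2/g}$. ∎
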